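# Sharp stability conditions for a stochastic model of demand-response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov model of Le Boudec and Tomozei, in which a producer with limited ramp rates follows a threshold policy and unserved demand is delayed. For zero-mean noise of finite variance, they proved stability when delayed demand evaporates at a rate $\mu>0$, proved non-positivity when $\mu<0$, and conjectured stability when $\mu=0$. We prove the conjecture and determine the exact stability region. For i.i.d. noise with a continuous positive density, the chain is positive Harris if and only if $\mu\ge0$ and the noise is integrable with a mean that the ramp rates can strictly offset. In this region we find the optimal polynomial exponent of convergence and the exact conditions for moments of the backlog. For $\mu<0$ and the same conditions on the noise, the backlog grows exponentially almost surely. Under a Cramér condition we also compute the logarithmic tail of the stationary backlog, which is only stretched exponential at $\mu=0$, and we show that as $\mu\uparrow0$ the system survives for a time $\exp((\kappa+o(1))/|\mu|)$ in probability, with an explicit $\kappa$. For $\mu\ge0$, tightness extends to stationary ergodic noise under the same condition on the mean.

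## 1. Introduction

Demand-response lets a power system absorb a shortfall of supply by postponing consumption. The postponed demand comes back later and competes with new demand, while production can change only at a bounded rate. It is therefore not obvious that the backlog stays under control.

Le Boudec and Tomozei [12] captured this feedback in a two-dimensional Markov chain. Its key parameter is the *evaporation* $\mu$, the fraction of the backlog that disappears in one time slot. They assume i.i.d. noise with zero mean, finite variance and a continuous positive density. They show that the chain is positive Harris and ergodic if $\mu>0$, and that it has no invariant probability if $\mu<0$.

The case $\mu=0$ describes appliances whose energy needs are shifted in time but not altered. Stability in this case is conjectured in [12], and we know of no later proof. The quadratic Lyapunov function of [12] does not help, since at $\mu=0$ it is constant along unbounded half-lines of the state space.

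Our main result, Theorem 1, is a necessary and sufficient condition for stability. It makes no prior assumption on the moments of the noise. It proves the conjecture, and it replaces the variance hypothesis by a first-moment condition, which is also necessary. The Lyapunov function that we use works for all $\mu\ge0$ at once and gives the optimal polynomial exponent of convergence (Theorem 2). A separate pathwise argument gives tightness for dependent noise (Theorem 3).

We then describe the transition at $\mu=0$. For $\mu<0$, non-positivity is strengthened to almost sure exponential growth (Theorem 4). For light-tailed noise and small $|\mu|$, this growth sets in only after an exponentially long time, whose exponent we compute (Theorem 5). At $\mu=0$ the system is stable, but its backlog is much heavier than for any $\mu>0$. For example, a finite mean backlog requires three moments of the downward fluctuations instead of two (Theorem 6).

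Section 2 recalls the model and discusses related work. Section 3 states the results and Section 4 proves them. The appendix contains a standard large deviations bound.

## 2. Model and assumptions

### 2.1. Assumptions and notation

The model is that of [12]. Time is discrete. The *backlog* $Z(t)\ge0$ is the demand that has been postponed. In each slot a fraction $\lambda>0$ of it is expressed again, and a fraction $\mu\in\mathbb R$ evaporates. The *reserve* $R(t)$ is the supply minus the expressed demand. When it is negative, the shortfall joins the backlog.

We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and
$$\gamma=1-\lambda-\mu,\qquad a=1-\mu=\gamma+\lambda .$$
We assume throughout that $\gamma\ge0$, which keeps the backlog non-negative. The producer can raise the supply by at most $\zeta>0$ per slot and lower it by at most $\xi>0$. It aims at a reserve $r^*>\zeta$.

### 2.2. The stochastic model

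The state $X(t)=(R(t),Z(t))\in\mathbb R\times\mathbb R_+$ evolves according to
$$
\begin{aligned}
Z(t+1)&=\gamma Z(t)+R(t)^-,\\
R(t+1)&=R(t)+I(t)+N(t+1)-\lambda\,(Z(t+1)-Z(t)),
\end{aligned}\tag{1}
$$
where $N$ is the noise and $I$ is the *threshold policy*
$$I(t)=\max\{-\xi,\ \min\{\zeta,\ r^*-R(t)\}\}.\tag{2}$$

Set $U=R+\lambda Z$, the excess of supply over natural demand. For a state $x=(r,z)$ we write $u=r+\lambda z$. Then (1) becomes
$$U(t+1)=U(t)+I(t)+N(t+1),\qquad Z(t+1)=\max\{\gamma Z(t),\ aZ(t)-U(t)\}.\tag{3}$$
With $\eta(t)=-\zeta-N(t)$, we have
$$U(t+1)\le U(t)-\eta(t+1),\qquad Z(t+1)\ge aZ(t)-U(t),\tag{4}$$
and both are equalities when $R(t)<0$. From (2) we also get
$$R(t)+I(t)\ge\min\{R(t)+\zeta,\ r^*\}.\tag{5}$$

We use the following conditions on the noise.

* **(D)** The $N(t)$ are i.i.d., independent of $X(0)$, with a continuous and everywhere positive density $\rho$.
* **(M)** $\mathbb E|N|<\infty$, and $m=\mathbb EN$ satisfies $-\zeta<m<\xi$.
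* **(C)** Condition (M) holds, and $\Lambda(\theta)=\log\mathbb Ee^{\theta\eta}$ vanishes at some $\theta^*>0$ and is finite at some $\theta>\theta^*$.

Under (D), $X$ is a Markov chain, with kernel $P$. The hypotheses of [12] are (D), $m=0$ and $\mathbb EN^2<\infty$. Under (M), the net ramp rates
$$\alpha=\zeta+m=-\mathbb E\eta,\qquad \beta=\xi-m$$
are positive. Under (D) and (C), $\Lambda$ is negative on $(0,\theta^*)$ and $\Lambda'(\theta^*)>0$, and we define
$$J=-\int_0^{\theta^*}\Lambda(\theta)\,d\theta,\qquad \kappa=-\int_0^{\theta^*}\frac{\Lambda(\theta)}{\theta}\,d\theta .$$
For centered Gaussian noise of variance $\sigma^2$, one finds $\theta^*=2\zeta/\sigma^2$, $J=2\zeta^3/(3\sigma^4)$ and $\kappa=\zeta^2/\sigma^2$.

### 2.3. Related models

The closest work is [12]. Besides the model, we take from it the coordinates $R+\lambda Z$ and $R+(\lambda+\mu)Z$, and the way of spreading the noise to the second coordinate in Lemma 1.

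Ramponi et al. [16] stabilize noisy linear systems with bounded inputs when the system matrix is Lyapunov stable. This does not cover our problem. At $\mu=0$ and $R<0$, the linear part of (3) is a non-trivial Jordan block, and the policy is prescribed.

During a shortage with $\mu=0$, the backlog accumulates the area under a random walk. Tails of excursion areas were studied by Borovkov, Boxma and Palmowski [3] for heavy tails, and by Duffy and Meyn [4] and Perfilev and Wachtel [15] for light tails. The constant $2\sqrt J$ in Theorem 6 is the one found in [4], and our Chernoff bound for weighted sums is the one in [15]. The new step is the comparison of the controlled chain with such sums (Lemma 4).

For $\mu<0$, one coordinate is comparable to a Lindley recursion with a multiplier, of the type studied by Whitt [17]. The constant $\kappa$ can be read as the integral of a local adjustment coefficient, in the sense of Asmussen and Nielsen [2].

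## 3. System stability under a threshold policy

### 3.1. Non-negative evaporation

We write $\|\cdot\|$ for the total variation norm.

**Theorem 1.** *Assume (D). The following are equivalent.*

1. *The chain (1)–(2) has an invariant probability measure $\pi$.*
2. *The chain is positive Harris and aperiodic, and its law converges in total variation from every initial distribution.*
3. *$\mu\ge0$, $\ \mathbb E|N|<\infty$, and $-\zeta<\mathbb EN<\xi$.*

The case $\mu=0$, $\mathbb EN=0$, $\mathbb EN^2<\infty$ is the conjecture of [12]. The proof relies on three lemmas. The first is essentially in [12].

**Lemma 1.** *Assume (D) and $\mu\ge0$. The chain is $\varphi$-irreducible and aperiodic, and every compact set is small.*

Under (M), define
$$w(x)=\sqrt{u^2+2\alpha z},\qquad H(x)=1+\Big(\frac1\alpha+\frac1\beta\Big)w(x)-\frac u\alpha .$$
Since $H\ge1+w/\beta$, the sublevel sets of $H$ are compact.

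The function $H$ is a fluid return time, a classical choice of Lyapunov function [5]. When $\mu=0$, the fluid dynamics conserve $w$ during a shortage. The supply ramps up for a time about $(w-u)/\alpha$ to clear the backlog, and then ramps down for a time about $w/\beta$.

**Lemma 2.** *Assume (D), (M) and $\mu\ge0$.*

*(a) If $p\ge1$ and $\mathbb E|N|^p<\infty$, there are a compact set $C$ and $b<\infty$ such that*
$$PH^p\le H^p-\tfrac12H^{p-1}+b\mathbf 1_C .$$

*(b) If $\mathbb Ee^{\theta|N|}<\infty$ for some $\theta>0$, there are $s\in(0,1)$, a compact set $C$ and $b<\infty$ such that*
$$Pe^{sH}\le(1-s/4)e^{sH}+b\mathbf 1_C .$$

The third lemma gives the necessary conditions. It holds for either sign of $\mu$.

**Lemma 3.** *Assume (D), and let $\pi$ be an invariant probability measure. Then $\mathbb E|N|<\infty$. Moreover, for every $p>0$:*

*(a) if $\mathbb E_\pi|U|^p<\infty$, then $\mathbb E|N|^{p+1}<\infty$;*

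*(b) if $\mathbb E_\pi Z^p<\infty$, then $\mathbb E(N^-)^{p+1}<\infty$;*

*(c) if $\mu=0$ and $\mathbb E_\pi Z^p<\infty$, then $\mathbb E(N^-)^{2p+1}<\infty$.*

The same lemmas determine the speed of convergence.

**Theorem 2.** *Assume (D), (M) and $\mu\ge0$, and let $q>0$.*

*(a) If $\mathbb E|N|^{q+1}<\infty$, then $\|P^n(x,\cdot)-\pi\|=o(n^{-q})$ for every $x$.*

*(b) If $\|P^n(x,\cdot)-\pi\|=O(n^{-q})$ for some $x$, then $\mathbb E|N|^p<\infty$ for all $0<p<q+1$.*

*(c) If $\mathbb Ee^{\theta|N|}<\infty$ for some $\theta>0$, the chain is geometrically ergodic.*

Forecast errors need not be independent. Suppose only that $N$ is stationary and ergodic, and extend it to $t\in\mathbb Z$. For $\mu\ge0$, put $\gamma_0=1-\lambda\in[0,1)$, with $0^0=1$, and define
$$
\begin{aligned}
A(t)&=\sup_{n\ge0}\ \sum_{j=1}^n j\,\eta(t+1-j),\\
\bar Z(t+1)&=\sup_{j\ge0}\gamma_0^jA(t-j)+\lambda^{-2}\sum_{j\ge0}\gamma_0^j\,\eta(t-j)^+ .
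\end{aligned}\tag{6}
$$

**Lemma 4.** *Let $N$ be stationary and ergodic and satisfy (M), and let $\mu\ge0$. Then $\bar Z$ is finite almost surely. For every initial state, $\tau=\inf\{t\ge0:R(t)\ge0\}$ is finite almost surely, and*
$$Z(t)\le\bar Z(t)+\gamma_0^{\,t-\tau}Z(\tau),\qquad t\ge\tau .$$

**Theorem 3.** *Let $N$ be stationary and ergodic and satisfy (M), and let $\mu\ge0$. There is a finite stationary process $B$, depending neither on $\mu$ nor on the initial state, such that almost surely $|X(t)|\le B(t)$ for all large $t$. In particular, the laws of the $X(t)$ are tight.*

### 3.2. Negative evaporation

**Theorem 4.** *Assume (D), $\mathbb E|N|<\infty$ and $\mu<0$.*

*(a) Replace (2) by any non-anticipating policy with $I(t)\le\zeta$. Then $|X(t)|\to\infty$ almost surely.*

*(b) Under the policy (2), if $\mathbb EN<\xi$, then almost surely $R(t)\to-\infty$ and $(1-\mu)^{-t}Z(t)$ converges to a finite, strictly positive limit.*

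Part (a) includes policies that observe the backlog. Under the hypotheses of (b), there is a last slot in which all expressed demand is served:
$$T=\sup\{t\ge0:R(t)\ge0\},\qquad\sup\emptyset=0 .$$

**Theorem 5.** *Assume (D) and (C). Fix $\lambda\in(0,1]$, $\zeta$, $\xi$, $r^*$ and the initial state. Then*
$$|\mu|\log T\longrightarrow\kappa\qquad\text{in probability as }\mu\uparrow0 .$$

For centered Gaussian noise, $\log T$ is thus close to $\zeta^2/(\sigma^2|\mu|)$. At this scale, neither the target reserve $r^*$ nor the delay $1/\lambda$ affects the lifetime of the system.

### 3.3. Zero evaporation and the size of the backlog

Theorems 1 and 2 do not distinguish $\mu=0$ from $\mu>0$. The stationary backlog does.

**Theorem 6.** *Assume (D), (M) and $\mu\ge0$.*

*(a) For every $p>0$,*
$$\mathbb E_\pi Z^p<\infty\iff\begin{cases}\mathbb E(N^-)^{p+1}<\infty&\text{if }\mu>0,\\ \mathbb E(N^-)^{2p+1}<\infty&\text{if }\mu=0.\end{cases}$$

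*(b) If (C) also holds, then as $z\to\infty$,*
$$\log\mathbb P_\pi(Z>z)\sim\begin{cases}-\mu\theta^*z&\text{if }\mu>0,\\ -2\sqrt{Jz}&\text{if }\mu=0.\end{cases}$$

Under the hypotheses of [12], the mean backlog is therefore finite for every $\mu>0$, but it can be infinite at $\mu=0$.

When $\mu\ge0$ and (M) fails, Theorem 1 excludes an invariant probability. We do not separate null recurrence from transience in that case.

## 4. Proofs

We use the following known results. In (R1) and (R2), $P$ is $\varphi$-irreducible and aperiodic, $C$ is small, $V\ge1$ is finite and bounded on $C$, $c>0$, and $b<\infty$.

* **(R1)** [14, Theorems 11.3.4, 13.3.3, 15.0.1]. If $PV\le V-c+b\mathbf 1_C$, the chain is positive Harris and converges in total variation from every initial law. If $PV\le(1-c)V+b\mathbf 1_C$, it is geometrically ergodic.
* **(R2)** [9, Theorem 3.6]. If $PV\le V-cV^{q/(q+1)}+b\mathbf 1_C$ with $q>0$, then $n^q\|P^n(x,\cdot)-\pi\|\to0$ for every $x$.
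* **(R3)** [11], [1, Chapters X and XIII]. Let $Q$ be the supremum of a random walk with i.i.d. increments $\eta$ of finite negative mean. If $p>0$ and $\mathbb E(\eta^+)^{p+1}<\infty$, then $\mathbb EQ^p<\infty$. If $\mathbb Ee^{\theta^*\eta}=1$ with $\theta^*>0$, then $\mathbb P(Q>y)\le e^{-\theta^*y}$.
* **(R4)** [6]. Partial sums $S_k$ of independent variables satisfy $\mathbb P(\max_{k\le n}|S_k|>3y)\le3\max_{k\le n}\mathbb P(|S_k|>y)$.

The letter $K$ denotes a finite constant that may change from line to line.

### 4.1. Proof of Lemma 1

From $x=(r,z)$, we have $Z(1)=z_1:=\gamma z+r^-$ and $R(1)=g(x)+N(1)$, where $g$ is continuous. If $R(1)<0$, then $Z(2)=\gamma z_1-R(1)$. Hence, on the set $\{(r_2,z_2):z_2>\gamma z_1\}$, the measure $P^2(x,\cdot)$ has density
$$\rho\big(\gamma z_1-z_2-g(x)\big)\ \rho\big(r_2-g(\gamma z_1-z_2,\,z_1)\big).$$
Given a compact set $C$, let $c=\max_C\gamma z_1$ and $C'=[0,1]\times[c+1,c+2]$. The density is continuous and positive on $C\times C'$, so it is bounded below there. Thus $C$ is small.

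Take $C=[0,1]^2$, and let $\varphi$ be Lebesgue measure on the corresponding $C'$. From any $x$, the event $R(1),\dots,R(n)\in[0,1]$ has positive probability. On this event $Z(n)=\gamma^{n-1}z_1$, which is at most $1$ for large $n$ because $\gamma<1$. So $P^n(x,E)>0$ for all large $n$ whenever $\varphi(E)>0$. This gives irreducibility and excludes a cycle of length two or more. ∎

### 4.2. Proof of Lemma 2

Fix $x$, and let $I$ be the control at $x$. Put
$$\Delta=I+N(1),\qquad v=\mathbb E\Delta=I+m\in[-\beta,\alpha],\qquad d=\min(u,\lambda z).$$
Note that $|d|\le|u|\le w$. By (3), $U(1)=u+\Delta$ and $0\le Z(1)=z-d-\mu z\le z-d$. Since $H$ increases with $z$ at fixed $u$, we have $H(X(1))\le H(x)+h$, where
$$h=\Big(\frac1\alpha+\frac1\beta\Big)(\bar w-w)-\frac\Delta\alpha,\qquad \bar w=\sqrt{(u+\Delta)^2+2\alpha(z-d)} .$$

**Size of $h$.** Let $w_0=\sqrt{u^2+2\alpha(z-d)}$. Then $|\bar w-w_0|\le|\Delta|$. Also $|w_0^2-w^2|\le2\alpha w$, so $|w_0-w|\le2\alpha$. Therefore
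$$|\bar w-w|\le|\Delta|+2\alpha,\qquad |h|\le K(1+|N(1)|),\tag{7}$$
with $K$ independent of $x$.

**Mean of $h$.** For $w>0$, the identity $\bar w^2-w^2=2(u\Delta-\alpha d)+\Delta^2$ gives
$$\bar w-w=\frac{u\Delta-\alpha d}{w}+\varepsilon,\qquad \varepsilon=\frac{\Delta^2-(\bar w-w)^2}{2w}.$$
By the second formula $\varepsilon\le\Delta^2/(2w)$. By the first formula and (7), $\varepsilon\le2|\Delta|+3\alpha$. Since $|\Delta|\le|N(1)|+\zeta+\xi$, dominated convergence gives $\mathbb E\varepsilon\le o(1)$ as $w\to\infty$, uniformly in $x$. Hence
$$\mathbb Eh\le\Phi+o(1),\qquad \Phi=\Big(\frac1\alpha+\frac1\beta\Big)\frac{uv-\alpha d}{w}-\frac v\alpha .$$
On $\{r\ge0\}$ we have $z\le u/\lambda$, so $u/w\to1$ as $w\to\infty$. There are three cases.

* If $r<0$, then $d=u$ and $v=\alpha$, so $\Phi=-1$.
* If $0\le r<r^*+\xi$, then $d=u-r$ and $d/w\to1$. So $\Phi=-1+(v-\alpha)/\beta+o(1)\le-1+o(1)$.
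* If $r\ge r^*+\xi$, then $v=-\beta$ and $d\ge0$. So $\Phi\le-(\beta/\alpha+1)+\beta/\alpha+o(1)=-1+o(1)$.

We conclude that
$$\limsup_{|x|\to\infty}\mathbb Eh\le-1.\tag{8}$$

**Part (a).** For $y\ge-1$, write $(1+y)^p=1+py+|y|\psi(y)$. Then $\psi(y)\to0$ as $y\to0$, and $0\le\psi(y)\le K(1+|y|^{p-1})$. We get
$$PH^p-H^p\le H^{p-1}\big(p\,\mathbb Eh+\mathbb E[\,|h|\,\psi(h/H)]\big).$$
By (7) and dominated convergence, the last expectation tends to $0$ as $|x|\to\infty$. By (8), the bracket is then at most $-1/2$ outside a compact set. On that set $PH^p$ is bounded, by (7).

**Part (b).** Outside a compact set, $\mathbb Eh\le-1/2$. There, for small $s$, (7) gives
$$\mathbb Ee^{sh}\le1-\frac s2+\frac{s^2}2\,\mathbb E\big[h^2e^{s|h|}\big]\le1-\frac s4 .$$
On the compact set, $Pe^{sH}$ is bounded. ∎

### 4.3. Proof of Lemma 3

The idea is that a large noise value keeps $U$ large for a proportional time. Related necessary conditions for random-walk-type chains appear in [10].

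Consider the stationary version of $(X(t),N(t))_{t\in\mathbb Z}$. Choose $L>0$ with $\pi(|u|>L)\le1/12$, and put $c_0=\max(\zeta,\xi)$. By (3), the sums $S_k=N(1)+\dots+N(k)$ satisfy $|S_k|\le|U(k)|+|U(0)|+c_0k$. So $\mathbb P(|S_k|>2L+c_0k)\le1/6$. By (R4), for each $n\ge0$ the event
$$F_n=\Big\{|U(-n-1)|\le L,\ \ \max_{0\le k\le n}\Big|\sum_{j=1}^kN(-n+j)\Big|\le3(2L+c_0n)\Big\}$$
has probability at least $\frac{11}{12}\cdot\frac12\ge\frac14$. It is independent of $N(-n)$.

Let $c=7L+4c_0$. On $F_n$ we have $|U(t)-N(-n)|\le c(n+1)$ for $-n\le t\le0$. So on the event $E_n=F_n\cap\{|N(-n)|>2c(n+1)\}$,
$$\frac{U(t)}{N(-n)}\ge\frac12\quad\text{and}\quad|U(t)|>L,\qquad-n\le t\le0 .\tag{9}$$
On $E_n$, the last time $t\le0$ with $|U(t)|\le L$ is $-n-1$. The events $E_n$ are therefore disjoint. It follows that $\sum_n\mathbb P(|N|>2c(n+1))\le4$, so $\mathbb E|N|<\infty$.

By (9) and disjointness,
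$$\mathbb E|U(0)|^p\ge\frac14\sum_{n\ge0}\mathbb E\big[(|N|/2)^p;\ |N|>2c(n+1)\big],$$
which proves (a).

On $E_n\cap\{N(-n)<0\}$, (4) gives $Z(1)\ge-U(0)\ge N(-n)^-/2$, and (b) follows in the same way. If $\mu=0$, then on the same event
$$Z(1)\ge-\sum_{t=-n}^0U(t)\ge(n+1)N(-n)^-/2 .$$
Hence
$$\mathbb EZ(1)^p\ge\frac14\,\mathbb E\Big[(N^-/2)^p\sum_{n\ge0}(n+1)^p\,\mathbf 1_{\{2c(n+1)<N^-\}}\Big].$$
The inner sum is of order $(N^-)^{p+1}$ for large $N^-$, which proves (c). ∎

### 4.4. Proof of Theorem 1

Statement 3 implies statement 2 by Lemma 1, Lemma 2(a) with $p=1$, and (R1). Statement 2 implies statement 1 by definition.

Assume statement 1, and run the chain in stationarity. Lemma 3 gives $\mathbb E|N|<\infty$. Since $(U(n)-U(0))/n\to0$ in probability, (3) shows that $n^{-1}\sum_{t<n}I(t)\to-m$ in probability. The controls are bounded, so $\mathbb E_\pi I=-m$.

By (D), $R(1)$ has a positive density, so $-\xi<I<\zeta$ with positive $\pi$-probability. Hence $-\zeta<m<\xi$. Finally, $\mu<0$ is excluded by Theorem 4(a), whose proof in Section 4.8 does not use the present theorem. ∎

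### 4.5. Proof of Theorem 2

Part (a) follows from Lemma 2(a) with $p=q+1$ and (R2). Part (c) follows from Lemma 2(b) and (R1).

For (b), we compare tails at time $n$ with stationary tails, as in Hairer [8]. Let $p^*=\sup\{p:\mathbb E|N|^p<\infty\}\ge1$. There is nothing to prove if $p^*=\infty$.

Take $p\ge1$ with $\mathbb E|N|^p<\infty$. Lemma 2(a) gives $\mathbb E_xH(X(n))^p\le H(x)^p+bn$. Since $|u|\le\beta H$, for all $n\ge1$ and $y\ge1$ we have
$$\pi(|u|>y)\le K\big(n^{-q}+ny^{-p}\big).$$
Choosing $n=\lceil y^{p/(q+1)}\rceil$ gives $\pi(|u|>y)\le Ky^{-pq/(q+1)}$. Lemma 3(a) then yields $p^*\ge1+pq/(q+1)$. Taking the supremum over the admissible $p$, we get $p^*\ge1+p^*q/(q+1)$, that is, $p^*\ge q+1$. ∎

### 4.6. Proof of Lemma 4

**Finiteness of $\bar Z$.** Fix $t$, and let $S_n=\sum_{j=1}^n\eta(t+1-j)$. By the ergodic theorem,
$$G(t)=\sup_{n\ge0}\big(|S_n+\alpha n|-\alpha n/8\big)$$
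is finite. We have
$$\sum_{j=1}^nj\,\eta(t+1-j)=\sum_{k=0}^{n-1}(S_n-S_k)\le-\frac{\alpha n^2}4+2nG(t).$$
Maximizing over $n$ gives
$$A(t)\le4G(t)^2/\alpha.\tag{10}$$
Also $G(t-1)\le G(t)+|\eta(t)+\alpha|+\alpha/8$. By the ergodic theorem again, $G(t-j)$ and $\eta(t-j)$ are $O(j)$ almost surely. So $\bar Z$ is finite.

**Finiteness of $\tau$.** Suppose $R(k)<0$ for all $k\ge0$. Then (4) holds with equality, so $U(k)\sim\alpha k$. Since $a\le1$, we get $0\le Z(t+1)\le Z(0)-\sum_{k=0}^tU(k)\to-\infty$, a contradiction.

**The bound.** Let $t\ge\tau$. Let $s\in[\tau,t]$ be the last time at which $R(s)\ge0$, and put $n=t-s$. Then $Z(s+1)\le(1-\lambda)Z(s)$. By (5),
$$U(s+1)\ge\lambda Z(s)-\eta(s+1).$$
For $s<k\le t$ the reserve is negative, so
$$U(k)\ge\lambda Z(s)-\sum_{i=s+1}^k\eta(i),\qquad Z(k+1)\le Z(k)-U(k).$$
Summing over $k$ gives
$$Z(t+1)\le\big(1-\lambda(n+1)\big)Z(s)+\sum_{j=1}^nj\,\eta(t+1-j).\tag{11}$$

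If $\lambda(n+1)\ge1$, the old backlog drops out of (11), and $Z(t+1)\le A(t)\le\bar Z(t+1)$.

Otherwise, for $1\le j\le n$ we have $j<1/\lambda$ and $\gamma_0^{j-1}\ge1-\lambda(j-1)>\lambda$. So $j\le\lambda^{-2}\gamma_0^{j-1}$. Since also $1-\lambda(n+1)\le\gamma_0^{n+1}$, (11) gives
$$Z(t+1)\le\gamma_0^{n+1}Z(s)+\lambda^{-2}\sum_{j=0}^{n-1}\gamma_0^j\,\eta(t-j)^+ .$$
By (6), the right side becomes at most $\bar Z(t+1)$ when $Z(s)$ is replaced by $\bar Z(s)$. The claim follows by strong induction on $t$, starting from the trivial case $t=\tau$. ∎

### 4.7. Proof of Theorem 3

Lemma 4 gives $Z(t)\le\bar Z(t)+1$ for all large $t$. We bound $U$ on each side by a Lindley recursion, following Loynes [13].

By (5), $U+I\ge\zeta-U^-$. So $U(t+1)^-\le(U(t)^-+\eta(t+1))^+$. Iterating, and using $\sum_{j=1}^t\eta(j)\to-\infty$, we obtain
$$U(t)^-\le Q(t):=\sup_{n\ge0}\sum_{j=1}^n\eta(t+1-j)\qquad\text{for all large }t.\tag{12}$$

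For the other side, choose $k$ with $(\zeta+\xi)\,\mathbb P(\bar Z(0)+1>k)<\beta$. The sequence
$$\chi(t)=N(t+1)-\xi+(\zeta+\xi)\mathbf 1_{\{\bar Z(t)+1>k\}}$$
is stationary and ergodic, with negative mean. Put $L=r^*+\lambda k+\zeta+2\xi$, and take $t$ large enough that $Z(t)\le\bar Z(t)+1$.

* If $U(t)\ge r^*+\xi+\lambda k$, then $I(t)=-\xi$ unless $\bar Z(t)+1>k$. So $U(t+1)\le U(t)+\chi(t)$.
* Otherwise, $U(t+1)\le r^*+\xi+\lambda k+\zeta+N(t+1)\le L+\chi(t)$.

In both cases $U(t+1)-L\le(U(t)-L)^++\chi(t)$. As before, it follows that
$$U(t)\le L+\sup_{n\ge0}\sum_{j=1}^n\chi(t-j)\qquad\text{for all large }t .$$

The three bounds are finite and jointly stationary, and none involves $\mu$ or $X(0)$. Together they define $B$. Tightness follows because $\mathbb P(|X(t)|>B(t))\to0$. ∎

### 4.8. Proof of Theorem 4

Put $\nu=-\mu>0$, so that $a=1+\nu$, and let
$$Y=\nu Z-U=(\nu-\lambda)Z-R .$$
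The inequalities (4) hold for every policy with $I\le\zeta$. They give $Y(t+1)\ge aY(t)+\eta(t+1)$, and hence
$$Y(t+k)\ge a^k\Big(Y(t)+\sum_{j=1}^ka^{-j}\eta(t+j)\Big).\tag{13}$$
Under (2), equality holds if $R$ is negative at times $t,\dots,t+k-1$.

**Part (a).** The series $\Gamma=\sum_{j\ge1}a^{-j}\eta(j)$ converges absolutely almost surely. By (D), its law is unbounded above. Let $E=\{\liminf_ta^{-t}Y(t)>0\}$, and let $\mathcal F_t$ be the history up to time $t$. By (13), for every $y$,
$$\mathbb P(E\mid\mathcal F_t)\ge\mathbb P(\Gamma>y)>0\qquad\text{on }\{Y(t)\ge-y\}.$$
By Lévy's zero-one law, $\mathbb P(E\mid\mathcal F_t)\to0$ almost surely on $E^c$. Hence $Y(t)\to-\infty$ almost surely on $E^c$. On both $E$ and $E^c$ we thus have $|Y(t)|\to\infty$, and so $|X(t)|\to\infty$.

**Part (b).** Suppose that $Y(t)\to-\infty$. Then $U(t)\ge-Y(t)\to\infty$. We claim that $R(t)\to\infty$ as well. If $\nu\ge\lambda$, this holds because $R\ge-Y$. If $\nu<\lambda$, then $\gamma<1$, and (3) reads
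$$Z(t+1)=\max\{\gamma Z(t),\ Z(t)+Y(t)\}.\tag{14}$$
So $Z$ is eventually non-increasing, and $R=U-\lambda Z\to\infty$.

Thus $I(t)=-\xi$ for all large $t$, and $U(t)/t\to m-\xi<0$. This is a contradiction, so $\mathbb P(E)=1$.

By (3), $U(t)=O(t)$ almost surely. Since $\nu Z=Y+U$, we get $\liminf a^{-t}Z(t)>0$, and therefore $R(t)\to-\infty$. For large $t$ we then have $Z(t+1)=aZ(t)-U(t)$. The increments of $a^{-t}Z(t)$ are summable, so its limit exists and is finite. ∎

### 4.9. Proof of Theorem 5

We keep the notation of Section 4.8, take $\nu\le\lambda/2$, and let $(r,z)$ be the initial state. Then $1-\gamma\ge\lambda/2$, and $Y>0$ implies $R<0$.

By convexity, $\ell(\theta)=-\Lambda(\theta)/\theta$ is non-increasing, with $\ell(0+)=\alpha$. Since $\nu a^{-j}=a^{-(j-1)}-a^{-j}$, a Riemann sum argument gives
$$\nu\sum_{j\ge1}\Lambda(\theta a^{-j})\longrightarrow F(\theta):=-\int_0^\theta\ell(s)\,ds\qquad(\nu\downarrow0)\tag{15}$$
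for $\theta$ near $\theta^*$. Note that $F(\theta^*)=-\kappa$. Fix $\delta\in(0,1/2)$.

**Lower bound.** If $R(t)\ge0$, then (5) gives
$$Y(t+1)=(\nu\gamma-\lambda)Z(t)-R(t)-I(t)-N(t+1)\le\eta(t+1).$$
If $R(t)<0$, then $Y(t+1)=aY(t)+\eta(t+1)$. In all cases $Y(t+1)\le aY(t)^++\eta(t+1)$. Since $Y(0)^+\le r^-$, iteration gives
$$Y(n)\le\max_{1\le k\le n}a^k\Big(r^-+\sum_{j=1}^ka^{-j}\eta(n-k+j)\Big).$$

Let $y=(1-\delta)\alpha/\nu$. By Chernoff's bound, the $k$-th term is at least $y$ with probability at most
$$\exp\Big(\theta^*r^--\theta^*ya^{-k}+\sum_{j\le k}\Lambda(\theta^*a^{-j})\Big).$$
Because $\ell\le\alpha$,
$$\theta^*ya^{-k}=(1-\delta)\,\alpha\sum_{j>k}\theta^*a^{-j}\ge-(1-\delta)\sum_{j>k}\Lambda(\theta^*a^{-j}).$$
All the values $\Lambda(\theta^*a^{-j})$ are negative. Hence, by (15),
$$\mathbb P(Y(n)\ge y)\le n\exp\Big(\theta^*r^-+(1-\delta)\sum_{j\ge1}\Lambda(\theta^*a^{-j})\Big)=n\,e^{-((1-\delta)\kappa+o(1))/\nu}.$$
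This tends to $0$ for $n=\lceil e^{(1-2\delta)\kappa/\nu}\rceil$.

On $\{T<n\}$, (13) holds with equality from time $n$ on. By Theorem 4, $Y$ is eventually positive, so $Y(n)+\sum_{j\ge1}a^{-j}\eta(n+j)\ge0$. Therefore
$$\mathbb P(T<n)\le\mathbb P(Y(n)\ge y)+\mathbb P\big(\nu\Gamma\ge-(1-\delta)\alpha\big).$$
The variable $\nu\Gamma$ is an Abel mean of the $\eta(j)$, so it tends to $-\alpha$ by the strong law of large numbers. Thus $\mathbb P(T<n)\to0$.

**Upper bound.** Now put $n=\lceil e^{(\kappa+\delta)/\nu}\rceil$ and $\tau=\inf\{t:Y(t)>\nu^{-2}\}$. By (13), $Y$ stays positive after $\tau$ unless $\sum_ja^{-j}|\eta(\tau+j)|\ge\nu^{-2}$. By Markov's inequality this has probability at most $\nu\,\mathbb E|\eta|$. So it suffices to show that $\mathbb P(\tau>n)\to0$.

*Step 1: $Y$ is often bounded below.* Let $y_1=r^*+\xi+2$, and let $V$ be the number of times $t<n$ with $Y(t)\ge-y_1$. We work on the event $\{\tau>n\}$.

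By (14), $Z$ increases by at most $\nu^{-2}$ at each of these $V$ times, and does not increase at the other times. When $Y(t)<-y_1$ and $Z(t)>2/\lambda$, it decreases by at least $1$. So the latter situation occurs at most $z+\nu^{-2}V$ times before $n$.

At all remaining times, $Y(t)<-y_1$ and $Z(t)\le2/\lambda$. Then $R(t)\ge-Y(t)-2>r^*+\xi$, so $I(t)=-\xi$. Consequently,
$$-\nu^{-2}\le U(n)\le u+\sum_{t=1}^n(N(t)-\xi)+(\zeta+\xi)\big(z+(1+\nu^{-2})V\big).$$
The sum is at most $-\beta n/2$ with probability tending to one. Hence there is $c>0$, independent of $\nu$, such that
$$\mathbb P(\tau>n,\ V<c\nu^2n)\to0 .$$

*Step 2: repeated trials.* Let $L=\lceil\nu^{-2}\rceil$. Let $t_1$ be the first time at which $Y\ge-y_1$, and let $t_{i+1}$ be the first such time in $[t_i+L,\infty)$. Trial $i$ *succeeds* if
$$\sum_{j=1}^La^{-j}\eta(t_i+j)>y_1+1 .$$
By (13), success gives $Y(t_i+L)>a^L$, and $a^L>\nu^{-2}$ for small $\nu$.

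Given the past up to $t_i$, the probability of success is a constant $p_\nu$. Since $a^{-L}\to0$, the limit (15) also holds for the sum over $j\le L$. For $\theta$ slightly larger than $\theta^*$, we have $F'(\theta)=\Lambda(\theta)/\theta>0$. Lemma 5 in the appendix, with scale $1/\nu$, gives
$$\liminf_{\nu\downarrow0}\nu\log p_\nu\ge F(\theta)-\theta F'(\theta).$$
The right side tends to $-\kappa$ as $\theta\downarrow\theta^*$. So $\nu^4np_\nu\to\infty$.

Each of the $V$ times lies in some block $[t_i,t_i+L)$. On $\{\tau>n,\ V\ge c\nu^2n\}$, at least $V/L-1$ trials therefore end by time $n$, and all of them fail. For small $\nu$ their number is at least $k=\lfloor c\nu^4n/2\rfloor$. The probability that the first $k$ trials take place and fail is at most $(1-p_\nu)^k$, which tends to $0$. Hence $\mathbb P(\tau>n)\to0$.

Since $\delta$ is arbitrary, the two bounds prove the theorem. ∎

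### 4.10. Proof of Theorem 6

The necessity of the moment conditions is Lemma 3(b) and (c). We run the chain in stationarity.

**Upper bounds for $\mu>0$.** Here $0<a<1$, and (3) gives $Z(t+1)\le aZ(t)+U(t)^-$. Since $a^nZ(-n)\to0$ in probability,
$$\mu Z(0)\le\sum_{j\ge0}\mu a^j\,U(-1-j)^- .$$
The weights $\mu a^j$ sum to one. By (12), each $U(t)^-$ is stochastically dominated by $Q(0)$.

If $\mathbb E(N^-)^{p+1}<\infty$, then (R3) gives $\mathbb EZ^p<\infty$. We use Minkowski's inequality for $p\ge1$ and subadditivity for $p<1$. Under (C), Jensen's inequality and (R3) give $\mathbb Ee^{\theta\mu Z}\le\mathbb Ee^{\theta Q(0)}<\infty$ for $0<\theta<\theta^*$. This is the upper bound in (b).

**Upper bounds for $\mu=0$.** By Lemma 4, $Z$ is stochastically dominated by $\bar Z(0)+1$.

Suppose that $\mathbb E(N^-)^{2p+1}<\infty$. Replace $\eta$ by $\max(\eta,-c)$, with $c$ so large that the mean remains negative. This can only increase $A$. For the truncated variables, $G$ is the larger of the suprema of two random walks with negative drift, whose increments have $2p+1$ finite moments. By (R3) and (10), $\mathbb EA(0)^p<\infty$. Then (6) gives $\mathbb E\bar Z(0)^p<\infty$.

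Now assume (C). Since $\Lambda$ has bounded variation on $[0,\theta^*]$, we have $\sum_{j=1}^n\Lambda(\theta^*j/n)\le-nJ/\theta^*+K$. Apply Chernoff's bound with parameter $\theta^*/n$ to the $n$-th sum in (6). For $\delta\in(0,1)$, this gives
$$\mathbb P(A(0)>z)\le K\sum_{n\ge1}\exp\Big(-\frac{\theta^*z}n-\frac{nJ}{\theta^*}\Big)\le Ke^{-2\sqrt{(1-\delta)Jz}}\sum_{n\ge1}e^{-\delta nJ/\theta^*}.$$
A union bound over $j$ shows that $\sup_j\gamma_0^jA(-j)$ obeys the same estimate for $z\ge1$, with a larger constant. The second term of $\bar Z$ has a finite exponential moment, by Jensen's inequality. Hence
$$\limsup_{z\to\infty}z^{-1/2}\log\mathbb P(Z>z)\le-2\sqrt J .$$

**Lower bounds in (b).** On $\{U(0)\le0\}$, iterating (4) gives
$$Z(n+1)\ge W_n:=\sum_{j=1}^n(1+a+\dots+a^{j-1})\,\eta(n+1-j).$$
The variable $W_n$ is independent of $U(0)$, and $\pi(u\le0)>0$ by (D). So for every $n$,
$$\mathbb P(Z>z)\ge\pi(u\le0)\,\mathbb P(W_n>z).$$

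Let $\mu>0$. Then
$$n^{-1}\log\mathbb Ee^{\theta\mu W_n}=n^{-1}\sum_{j\le n}\Lambda\big(\theta(1-a^j)\big)\to\Lambda(\theta).$$
For $0<y<\Lambda'(\theta^*)$, Lemma 5 gives $\mathbb P(\mu W_n>yn)\ge e^{-n\theta^*\Lambda'(\theta^*)-o(n)}$. Take $n=\lceil\mu z/y\rceil$, let $z\to\infty$, and then let $y\uparrow\Lambda'(\theta^*)$. This gives $\liminf z^{-1}\log\mathbb P(Z>z)\ge-\mu\theta^*$.

Let $\mu=0$. Then
$$n^{-1}\log\mathbb Ee^{\theta W_n/n}=n^{-1}\sum_{j\le n}\Lambda(\theta j/n)\to\frac1\theta\int_0^\theta\Lambda(s)\,ds .$$
At $\theta^*$, the limit has value $-J/\theta^*$ and derivative $J/(\theta^*)^2$. For $0<y<J/(\theta^*)^2$, Lemma 5 gives $\mathbb P(W_n>yn^2)\ge e^{-2Jn/\theta^*-o(n)}$. Take $n=\lceil\sqrt{z/y}\rceil$, let $z\to\infty$, and then let $y\uparrow J/(\theta^*)^2$. This gives $\liminf z^{-1/2}\log\mathbb P(Z>z)\ge-2\sqrt J$. ∎

## Appendix A. A lower bound by change of measure

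The following is a local form of the Gärtner–Ellis lower bound [7].

**Lemma 5.** *Let $W_n$ be real random variables and let $b_n\to\infty$. Suppose that $b_n^{-1}\log\mathbb Ee^{sW_n}\to F(s)\in\mathbb R$ for all $s$ near some $\theta>0$, and that $F$ is differentiable at $\theta$. Then for every $y<F'(\theta)$,*
$$\liminf_{n\to\infty}b_n^{-1}\log\mathbb P(W_n>yb_n)\ge F(\theta)-\theta F'(\theta).$$

*Proof.* Let $\mathbb Q_n$ have density $e^{\theta W_n}/\mathbb Ee^{\theta W_n}$ with respect to $\mathbb P$. For small $s$ of either sign,
$$b_n^{-1}\log\mathbb E_{\mathbb Q_n}e^{sW_n}\to F(\theta+s)-F(\theta)=sF'(\theta)+o(s).$$
Fix $0<\varepsilon<F'(\theta)-y$, and let $E_n=\{|W_n/b_n-F'(\theta)|<\varepsilon\}$. Chernoff's bound gives $\mathbb Q_n(E_n)\to1$. Moreover,
$$\mathbb P(W_n>yb_n)\ge\mathbb P(E_n)\ge\mathbb E\big[e^{\theta W_n}\big]\,e^{-\theta(F'(\theta)+\varepsilon)b_n}\,\mathbb Q_n(E_n).$$
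Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎
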